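# The Exact Cost of Adaptation for Subbotin Posterior Mode Estimation

Claude

*Autonomous unpublished manuscript*

For the estimation of $N$ Gaussian means under squared error, we determine how well the Subbotin$(\lambda,\nu)$ posterior mode can adapt to sparsity when its hyperparameters maximize a joint or a marginal posterior density. The hyperprior is arbitrary and may depend on $N$, except that $\nu$ lies in a fixed interval $[\nu_0,1]$ with $\nu_0>0$. Over $\ell_p$ balls of unknown radius at least one, the smallest achievable worst-case ratio to the minimax risk is bounded if $\nu_0\le p\le2$. It is asymptotic to $2(1-p/\nu_0)\log N$ if $0<p<\nu_0$. The obstruction is that two large coefficients can take control of both hyperparameters.

We then derive the exact rates of the sparsity information criterion of Sardy (2009), applied levelwise, over Besov balls with $0<p\le2$ and smoothness $s>1/p-1/2$. Selecting $\nu$ under a fixed prior density, continuous and positive on $[0,1]$, gains a power of $N$ over any fixed $\nu\in(p,1]$. It loses a power of $\log N$ to any fixed $\nu\le\min(p,1)$.

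Keywords: adaptation, Besov ball, empirical Bayes, hyperprior, information criterion, $\ell_\nu$ penalty, lower bound, threshold, wavelet smoothing.

## 1 Introduction

### 1.1 Background

We consider the recovery of a sequence $\alpha=(\alpha_1,\ldots,\alpha_N)$ of unknown sparsity from

$$Y_n=\alpha_n+Z_n,\qquad Z_n\overset{\text{i.i.d.}}{\sim}\mathrm N(0,1),\qquad n=1,\ldots,N, \tag{1}$$

with risk $\rho(\hat\alpha,\alpha)=\mathrm E\|\hat\alpha-\alpha\|_2^2$. We write $L=\log N$, and $\varphi_N=\sqrt{2L}$ for the universal threshold of Donoho and Johnstone (1994a).

Sardy (2009) gives the coefficients independent Subbotin priors, with density proportional to $\exp(-\lambda|\alpha_n|^\nu)$, and puts a Gumbel-based hyperprior on $\lambda$. His information criterion $\mathrm{SL}_\nu\mathrm{IC}$ is the resulting negative log-posterior, minimized jointly over $(\alpha,\lambda,\nu)$. For fixed $\nu$ and bounded $\|\alpha\|_\nu$, he shows that the selected penalty is asymptotic to the universal one. He notes that other hyperpriors, or the marginal likelihood, could be used. He leaves open the behavior over Besov spaces and the theoretical benefit of selecting $\nu$.

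The usual benchmark is the minimax risk $\mathcal M_N(p,R)$ over $\{\|\alpha\|_p\le R\}$. We use two known evaluations (Donoho and Johnstone 1994b; Johnstone 2019, Chapters 11 and 13). For $0<p\le2$ and $R\ge1$,

$$\mathcal M_N(p,R)\asymp\min\big[R^2,\ R^p\{1+\log_+(N/R^p)\}^{1-p/2},\ N\big]. \tag{2}$$

For $0<p<2$ and $0<\beta<1$, uniformly in $L\le R^p\le N^\beta$,

$$\mathcal M_N(p,R)\sim R^p\{2\log(N/R^p)\}^{1-p/2}. \tag{3}$$

Several methods attain these risks, in order or with the exact constant, over wide ranges of unknown $(p,R)$:

- complexity penalties, and posterior modes for priors with an atom at zero (Birgé and Massart 2001; Abramovich, Grinshtein, and Pensky 2007);
- EBayesThresh (Johnstone and Silverman 2004, 2005);
- false discovery rate thresholds, for hard thresholding (Abramovich, Benjamini, Donoho, and Johnstone 2006) and for soft thresholding (Jiang and Zhang 2013).

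The negative results for Laplace-type priors of Castillo, Schmidt-Hieber, and van der Vaart (2015), Bhattacharya, Dunson, Pati, and Pillai (2016) and Castillo and Mismer (2018) concern the concentration of the whole posterior. They do not limit its mode. Bellec (2018) bounds the lasso's risk from below under arbitrary data-driven tuning, which does not separate one tuning method from another.

Closest in spirit are Agapiou, Dashti, and Helin (2021) and Agapiou and Savva (2024). They relate posterior contraction rates under priors with exponent in $[1,2]$ to the integrability index of a Besov space. We know of no lower bound for the Subbotin mode that isolates the cost of posterior-based selection for all hyperpriors.

### 1.2 Proposal

We ask what the best hyperprior can achieve, and find a transition at $p=\nu_0$, the smallest exponent allowed. The thresholding functions alone do not explain this transition, since soft thresholding at a false discovery rate threshold adapts for $p<1$. It comes from using the posterior to select the hyperparameters.

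Section 2 gives the lower bound and hyperpriors that attain it. Section 3 studies $\mathrm{SL}_\nu\mathrm{IC}$ itself. Section 4 treats wavelet smoothing and compares fixed and selected $\nu$. We conclude in Section 5, and the longer proofs are in the appendices.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on fixed parameters, but not on $N$, $R$ or $\alpha$. We write $\|\cdot\|$ for $\|\cdot\|_2$.

## 2 Subbotin posterior mode with an arbitrary hyperprior

### 2.1 Hyperparameter selection

We parametrize by $\theta=(t,\nu)$, where $t\in[0,\infty]$ is the threshold. By Sardy (2009, equation (8)),

$$\lambda=c_\nu t^{2-\nu},\qquad c_\nu=\{2(1-\nu)\}^{1-\nu}(2-\nu)^{\nu-2}.$$

The factor $c_\nu$ increases continuously from $c_0=1/2$ to $c_1=1$. Let

$$e_\theta(y)=\min_a\{\tfrac12(y-a)^2+\lambda|a|^\nu\},$$

and let $\eta_\theta(y)$ be the minimizer, taken to be zero when $|y|=t$. The function $\eta_\theta$ is odd, nondecreasing and zero on $[-t,t]$. For $y\ge0$ it is nonincreasing in $t$. Moreover

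$$y-\eta_\theta(y)=\lambda\nu\,\eta_\theta(y)^{\nu-1}\in[0,t]\quad(y>t),\qquad e_\theta(y)=\int_0^{|y|}\{u-\eta_\theta(u)\}\,du. \tag{4}$$

Integrating out the coefficient replaces $e_\theta$ by

$$\bar e_\theta(y)=-\log\frac{f_\theta(y)}{f_\theta(0)},\qquad f_\theta(y)=\int e^{-(y-a)^2/2-\lambda|a|^\nu}da.$$

Both $e_\theta(y)$ and $\bar e_\theta(y)$ lie in $[0,y^2/2]$, and both are defined as $y^2/2$ at $t=\infty$.

**Definition 1** *For $\nu_0\in(0,1]$, the class $\mathcal E_N(\nu_0)$ consists of the estimators $\hat\alpha_n=\eta_{\hat\theta}(Y_n)$, where $\hat\theta=(\hat t,\hat\nu)$ is a measurable minimizer over $[0,\infty]\times[\nu_0,1]$ of one of the two criteria*

$$\sum_n e_\theta(Y_n)+h(\theta)\quad\text{(joint)},\qquad\sum_n\bar e_\theta(Y_n)+h(\theta)\quad\text{(marginal)}. \tag{5}$$

*Here $h$ is any nonrandom function with values in $(-\infty,\infty]$ for which a finite minimum is attained for all data.*

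The function $h$ absorbs the hyperprior and the normalizing constants. The class therefore contains $\mathrm{SL}_\nu\mathrm{IC}$ with any calibration and any prior on $[\nu_0,1]$. It also contains marginal maximum likelihood over that range. A fixed exponent is a special case.

### 2.2 Lower bound

The next theorem shows that a rule which behaves reasonably on sequences with two nonzero entries must sometimes miss nearly all of a large group of strong coefficients.

**Theorem 1** *Fix $\nu_0,\beta\in(0,1]$ and $0<\gamma'<\gamma<1$. Let*

$$M=(N^\beta L^9)^{1/\nu_0},\qquad a=\sqrt{2\gamma'L},\qquad1\le k\le\min(N^\beta,N-2).$$

*For $\mu\in[M,4M]^2$, put*

$$\alpha^0(\mu)=(\mu_1,\mu_2,0,\ldots,0),\qquad\alpha^1(\mu)=(\mu_1,\mu_2,\underbrace{a,\ldots,a}_{k},0,\ldots,0).$$

*If $\hat\alpha\in\mathcal E_N(\nu_0)$ satisfies $\sup_\mu\rho(\hat\alpha,\alpha^0(\mu))\le N^{1-\gamma}$, then*

$$\sup_\mu\rho(\hat\alpha,\alpha^1(\mu))\ge\{1-o(1)\}ka^2,$$

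*uniformly in $k$ and in the estimator.*

The proof is in Appendix A. For most $\mu$, optimality nearly determines the shrinkage $\lambda\nu\mu_i^{\nu-1}$ of each large coefficient, whether or not the $k$ others are present. These two numbers determine both hyperparameters.

Letting $\gamma'$ tend to one gives a consequence for exactly sparse sequences. A rule with maximal risk $N^{o(1)}$ on 2-sparse sequences has maximal risk at least $\{2-o(1)\}k\log N$ on $(k+2)$-sparse ones. It cannot replace $\log N$ by $\log(N/k)$.

### 2.3 Optimal hyperpriors

For a set $I$ of values of $R^p$, define the cost of adaptation

$$\Lambda_p(\hat\alpha;I)=\sup_{R^p\in I}\ \sup_{\|\alpha\|_p\le R}\frac{\rho(\hat\alpha,\alpha)}{\mathcal M_N(p,R)}.$$

**Theorem 2** *Fix $\nu_0\in(0,1]$ and let $N\to\infty$.*

*(i) If $0<p<\nu_0$, then*

$$\inf_{\hat\alpha\in\mathcal E_N(\nu_0)}\Lambda_p(\hat\alpha;[1,\infty))\sim2\Big(1-\frac p{\nu_0}\Big)\log N.$$

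*(ii) One estimator in $\mathcal E_N(\nu_0)$ has $\Lambda_p(\hat\alpha;[1,\infty))=O(1)$ for every $p\in[\nu_0,2]$.*

*(iii) If $0<p<2$ and $0<\beta<1$, then*

$$\inf_{\hat\alpha\in\mathcal E_N(\nu_0)}\Lambda_p(\hat\alpha;[L,N^\beta])\to\left\{\frac{1-\beta\min(1,p/\nu_0)}{1-\beta}\right\}^{1-p/2}.$$

*All three upper bounds are obtained by joint modes with $\nu$ fixed at $\nu_0$.*

Thus the freedom to select $\nu$ in $[\nu_0,1]$ improves none of these limits. The upper bounds use

$$H(t)=ANe^{-(1-2\epsilon)t^2/2},\qquad h(t)=\{2H(t)\}^q\quad\text{for }1\le t\le t_1. \tag{6}$$

Here $0<\epsilon\le1/4$, $A=A(\epsilon)\ge1$ is a large constant, $q\ge1$, and $t_1$ solves $2H(t_1)=1$. We set $h=\infty$ elsewhere. This corresponds to a proper hyperprior proportional to $\lambda^{-N/\nu}e^{-h}$, whose second factor is a Gumbel distribution function in $t^2$.

Appendix B proves Theorem 2 from the following property, which also applies to $\mathrm{SL}_\nu\mathrm{IC}$. Define

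$$V(t)=\sum_nZ_n^21_{\{|Y_n|>t\}},\qquad V_\epsilon(t)=\sum_nZ_n^21_{\{|Z_n|>(1-\epsilon)t\}},$$

$$Q(t)=\sum_n\min(\alpha_n^2,t^{2-\nu}|\alpha_n|^\nu).$$

If $\|\alpha\|_p\le R$, then

$$Q(t)\le t^{2-p}R^p\quad(\nu\le p\le2),\qquad Q(t)\le t^{2-\nu}R^\nu\quad(p\le\nu). \tag{7}$$

**Property 1** *Consider the joint criterion, and write $h(t)$, $e_t$ and $Q(t)$ at the selected exponent.*

*(a) For every finite $t_0\ge0$,*

$$\|\hat\alpha-\alpha\|\le\big\|\,|\alpha|\wedge(t_0+|Z|)\,\big\|+\sqrt{2\{h(t_0)-h(\hat t)\}_+}+\sqrt{V(\hat t)}.$$

*The middle term can be omitted when $t_0\ge\hat t$.*

*(b) If $t_0\ge\hat t$, then $h(\hat t)-h(t_0)\le\min\{\|Y\|^2/2,\ V(\hat t)+Q(t_0)\}$.*

*(c) For $0<\epsilon<1$,*

$$V(t)-V_\epsilon(t)\le\sum_{|\alpha_n|>\epsilon t}\min(Z_n^2,t^2)\le\epsilon^{-2}\sum_n\min(\alpha_n^2,t^2)\le\epsilon^{-2}Q(t).$$

Proof: the value $\hat\alpha_n$ lies between $0$ and $Y_n$, and within $\hat t$ of $Y_n$. Hence

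$$|\hat\alpha_n-\alpha_n|\le|\alpha_n|\wedge(\hat t+|Z_n|)+|Z_n|1_{\{|Y_n|>\hat t\}}.$$

This proves (a) for $t_0\ge\hat t$. For $t_0<\hat t$, let $\Delta_n=(|Y_n|\wedge\hat t-t_0)_+$. The first term is at most $|\alpha_n|\wedge(t_0+|Z_n|)+\Delta_n$. By (4) and optimality,

$$\tfrac12\sum_n\Delta_n^2\le\sum_n(e_{\hat t}-e_{t_0})(Y_n)\le h(t_0)-h(\hat t),$$

which completes (a).

For (b), optimality gives $h(\hat t)-h(t_0)\le\sum_n(e_{t_0}-e_{\hat t})(Y_n)$, and the terms with $|Y_n|\le\hat t$ vanish. Trying $a=0$ and $a=\alpha_n$ bounds $e_{t_0}(Y_n)$ both by $Y_n^2/2$ and by $Z_n^2+\min(\alpha_n^2,t_0^{2-\nu}|\alpha_n|^\nu)$.

For (c), $|Y_n|>t$ and $|Z_n|\le(1-\epsilon)t$ imply $|\alpha_n|>\epsilon t$. □

## 3 The sparsity $\ell_\nu$ information criterion

We now take the criterion of Sardy (2009, Definition 1, with $c=1$), written out in Appendix C. He leaves the prior $\pi_\nu$ of the exponent unspecified. We distinguish two versions:

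- *fixed $\nu$*: the exponent is a constant in $(0,1]$;
- *selected $\nu$*: the criterion is minimized over $\nu\in(0,1]$, where $\pi_\nu$ does not depend on $N$ and is continuous and positive on $[0,1]$.

The second version allows exponents arbitrarily close to zero, so Theorem 2 does not cover it.

**Theorem 3** *Let $\hat\alpha$ be the $\mathrm{SL}_\nu\mathrm{IC}$ estimate in model (1).*

*(i) With fixed $\nu$,*

$$\sup_{\alpha\in\mathbb R^N}\rho(\hat\alpha,\alpha)\sim\frac{2-\nu}{\nu}\,N\log\log N.$$

*(ii) With selected $\nu$, $\sup_{\alpha\in\mathbb R^N}\rho(\hat\alpha,\alpha)\asymp N\log N$. Moreover, along any sequence with $\|\alpha\|_\infty\le N^{O(1)}$ and $\sum_n\min(\alpha_n^2,L)=o(NL)$,*

$$\hat\nu\log N\to_p e^2,\qquad\hat t/\varphi_N\to_p1.$$

The last conditions hold for polynomially bounded sequences with $o(N)$ nonzero entries. They also hold for dense sequences with $\|\alpha\|^2=O(N)$. On all of these, the selected exponent is to first order a function of $N$ alone.

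The statement is asymptotic. At $N=1000$, $e^2/\log N$ still exceeds one, so it makes no prediction about Sardy's simulations.

## 4 Wavelet smoothing

Let $N=2^J$. At each level $j=1,\ldots,J-1$, we observe a vector $\alpha_j\in\mathbb R^{2^j}$ in standard Gaussian noise. The hyperparameters are selected separately at each level. For $0<p\le2$ and $s>1/p-1/2$, the Besov ball and the normalized maximal risk are

$$\mathcal B_p^s=\big\{\alpha:\|\alpha_j\|_p\le\sqrt N\,2^{j(1/p-s-1/2)}\text{ for all }j\big\},$$

$$\rho_p^s(\hat\alpha)=\sup_{\alpha\in\mathcal B_p^s}\frac1N\sum_j\mathrm E\|\hat\alpha_j-\alpha_j\|^2.$$

The minimax rate is $N^{-2s/(2s+1)}$. We first allow arbitrary hyperpriors.

**Theorem 4** *Consider estimators that apply a member of $\mathcal E_{2^j}(\nu_0)$ at level $j$, with hyperpriors that may depend on $j$ and $N$. Let $s>1/p-1/2$.*

*(i) One such estimator attains the minimax rate for all $p\in[\nu_0,2]$ and all such $s$.*

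*(ii) Let $0<p<\nu_0$ and $s<\tilde s<s+1/p-1/\nu_0$. There is $c>0$ such that, for large $N$, every such estimator satisfies*

$$\rho_p^s(\hat\alpha)\ge c\,(L/N)^{2s/(2s+1)}\qquad\text{or}\qquad\rho_p^{\tilde s}(\hat\alpha)\ge N^{c-2\tilde s/(2\tilde s+1)}.$$

When $p<\nu_0$, improving on the rate of the universal threshold at one smoothness therefore costs a power of $N$ at a nearby one. For $\mathrm{SL}_\nu\mathrm{IC}$ we obtain the exact orders.

**Theorem 5** *Let $0<p\le2$ and $s>1/p-1/2$, and put $s_\nu=s-1/p+1/\nu$. The levelwise $\mathrm{SL}_\nu\mathrm{IC}$ estimate satisfies*

$$\rho_p^s(\hat\alpha)\asymp\begin{cases}(\log N/N)^{2s/(2s+1)}&\text{with selected }\nu,\\[2pt]N^{-2s/(2s+1)}(\log N)^{(2-p)/\{p(2s+1)\}}&\text{with fixed }\nu\le p<2,\\[2pt](\log\log N/N)^{2s/(2s+1)}&\text{with fixed }\nu\text{ and }p=2,\\[2pt]N^{-2s_\nu/(2s_\nu+1)}&\text{with fixed }\nu>p.\end{cases}$$

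Both theorems are proved in Appendix D. Since $s_\nu<s$ when $\nu>p$, selection gains a power of $N$ over such an exponent. Since $(2-p)/p<2s$, it is strictly worse than every fixed $\nu\le p$. None of the four rates is minimax, whereas (6) with $q=1$ gives the minimax rate whenever $\nu\le p$.

## 5 Conclusion

When the exponent is bounded away from zero, the cost of adapting over $\ell_p$ balls by posterior maximization is set by the smallest exponent allowed. For $p$ at least that exponent, a change of hyperprior removes the logarithmic losses of $\mathrm{SL}_\nu\mathrm{IC}$. For smaller $p$, no hyperprior adapts at the minimax rate, and the marginal likelihood does not help. The version of $\mathrm{SL}_\nu\mathrm{IC}$ with selected $\nu$ avoids polynomial losses over Besov balls, but has only the rate of the universal threshold.

Our results concern Gaussian noise, orthonormal designs and squared error. They do not cover selection by Sardy's extension of SURE, which is not of the form (5).

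## References

Abramovich, F., Y. Benjamini, D. L. Donoho, and I. M. Johnstone (2006). Adapting to unknown sparsity by controlling the false discovery rate. *The Annals of Statistics 34*, 584–653.

Abramovich, F., V. Grinshtein, and M. Pensky (2007). On optimality of Bayesian testimation in the normal means problem. *The Annals of Statistics 35*, 2261–2286.

Agapiou, S., M. Dashti, and T. Helin (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli 27*, 1616–1642.

Agapiou, S. and A. Savva (2024). Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. *Bernoulli 30*, 2275–2300.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bhattacharya, A., D. B. Dunson, D. Pati, and N. S. Pillai (2016). Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.

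Birgé, L. and P. Massart (2001). Gaussian model selection. *Journal of the European Mathematical Society 3*, 203–268.

Castillo, I. and R. Mismer (2018). Empirical Bayes analysis of spike and slab posterior distributions. *Electronic Journal of Statistics 12*, 3953–4001.

Castillo, I., J. Schmidt-Hieber, and A. van der Vaart (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics 43*, 1986–2018.

Donoho, D. L. and I. M. Johnstone (1994a). Ideal spatial adaptation by wavelet shrinkage. *Biometrika 81*, 425–455.

Donoho, D. L. and I. M. Johnstone (1994b). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields 99*, 277–303.

Jiang, W. and C.-H. Zhang (2013). Adaptive threshold estimation by FDR. arXiv:1312.7840.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

Johnstone, I. M. and B. W. Silverman (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *The Annals of Statistics 32*, 1594–1649.

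Johnstone, I. M. and B. W. Silverman (2005). Empirical Bayes selection of wavelet thresholds. *The Annals of Statistics 33*, 1700–1752.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sardy, S. (2009). Adaptive posterior mode estimation of a sparse sequence for model selection. *Scandinavian Journal of Statistics 36*, 577–601.

## A Proof of the lower bound

Throughout this appendix, $N$ is large, $\log M\asymp L$, and no constant depends on $h$.

**Shrinkage of a large observation.** Let $b_\theta$ be the derivative of $e_\theta$ or $\bar e_\theta$, according to the criterion used. Put $g_\theta(u)=\lambda\nu u^{\nu-1}$, which is nonincreasing in $u$ and at most $t$ for $u\ge t$. We claim that, uniformly in $\nu\in[\nu_0,1]$ and $u\in[M,4M]$,

$$\begin{aligned}b_\theta(u)&=g_\theta(u)\{1+O(M^{-1/4})\}&&\text{if }t\le M^{3/4},\\ b_\theta(u)&\gtrsim M^{1/2}&&\text{if }t\ge M^{3/4}.\end{aligned} \tag{8}$$

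For the joint criterion, the first line follows from (4).

For the marginal criterion, let $X$ follow the posterior of a coefficient given the observation $u$. Integration by parts gives

$$b_\theta(u)=u-\mathrm EX=\lambda\nu\,\mathrm E\{\operatorname{sign}(X)|X|^{\nu-1}\}.$$

Set $T=M^{3/4}$. If $t\le T$, then for all real $x$,

$$\lambda\big||x|^\nu-u^\nu\big|\le\lambda u^{\nu-1}|x-u|\le T|x-u|.$$

The posterior density is therefore $O(Te^{-(x-u)^2/4})$ on $|x-u|\ge4T$. Since $|x|^{\nu-1}$ is integrable at zero uniformly in $\nu\ge\nu_0$, this region contributes an exponentially small amount to $\mathrm E(1+|X/u|^{\nu-1})$. Elsewhere $x/u=1+O(M^{-1/4})$. This proves the first line.

For both criteria, $b_\theta(u)$ is nondecreasing in $t$. In the marginal case, this holds because $\mathrm EX=\mathrm E\{|X|\tanh(u|X|)\}$ and $|X|$ decreases stochastically with $\lambda$. The second line thus follows from the first at $t=T$, where $g_\theta(u)\gtrsim M^{1/2+\nu/4}$.

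**Lemma 1** *Fix $\epsilon>0$, and let $1\le\tau\le L$ and $K=\lceil L^4\rceil$. Let $G_1\subset[M,2M]$ and $G_2\subset[3M,4M]$ each consist of $K$ points at least $M/(2K)$ apart. Suppose that $w,w'\in\mathbb R^{N-2}$ satisfy*

$$B:=\sum_{n:\,w_n\ne w'_n}(w_n^2+w_n'^2)\le M^{\nu_0}/L^7.$$

*Call $y\in G_1\times G_2$ discordant if $\hat t(y,w)\le\tau$ and $\hat t(y,w')\ge(1+\epsilon)\tau$. Then the proportion of discordant points is $O(1/L)$.*

Proof: we begin with the exchange argument used to prove monotonicity of subgradients (Rockafellar 1970). Suppose that $y$ and $\tilde y$ differ only in coordinate $i$, with $y_i<\tilde y_i$. Let $\theta$ be selected at $y$ and $\tilde\theta$ at $\tilde y$, each with either $w$ or $w'$. Adding the two optimality inequalities cancels $h$ and all common coordinates. Since each summand in (5) lies in $[0,Y_n^2/2]$, we obtain

$$\frac1{\tilde y_i-y_i}\int_{y_i}^{\tilde y_i}(b_{\tilde\theta}-b_\theta)(u)\,du\le\frac{KB}{M}\le\frac{2M^{\nu_0-1}}{L^3}. \tag{9}$$

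Fix a grid line in direction $i$, and let $u_1<\cdots<u_S$ be the $i$th coordinates of its discordant points. At the $j$th point, let $\theta_j$ be the choice with the low threshold and $\theta_j'$ the choice with the high one. Write $\underline g_j$ and $\bar g_j$ for the smaller and the larger of $g_{\theta_j}(u_j)$ and $g_{\theta'_j}(u_j)$.

For $j\ge2$, apply (9) to $\theta_{j-1}$ and $\theta'_j$. The average of $b_{\theta'_j}$ over $[u_{j-1},u_j]$ is then $O(L)$. By (8), the threshold of $\theta'_j$ is below $M^{3/4}$, and $g_{\theta'_j}(u_j)=O(L)$. That threshold is also at least one, so

$$M^{\nu_0-1}\lesssim\bar g_j\lesssim L\qquad(j\ge2).$$

Next apply (9) to the choices that attain $\underline g_j$ and $\bar g_{j+1}$. Using (8), monotonicity of $g_\theta$ and the last display, we find

$$\bar g_{j+1}\le\{1+O(L^{-3})\}\underline g_j\qquad(2\le j<S).$$

If $S\ge3$, the logarithms telescope:

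$$\sum_{j=2}^{S-1}\log(\bar g_j/\underline g_j)\le\log(\bar g_2/\bar g_S)+O(KL^{-3})=O(L).$$

Hence all but $O(L^3)$ discordant points of the line have $\log(\bar g_j/\underline g_j)\le L^{-2}$. There are $2K$ lines, so there are $O(KL^3)$ exceptional points in total.

We finish by showing that every discordant point is exceptional. At a nonexceptional one, the low and high choices would satisfy

$$\Big|\log\frac{\lambda\nu}{\lambda'\nu'}+(\nu-\nu')\log y_i\Big|\le L^{-2},\qquad i=1,2.$$

As $y_2/y_1\ge3/2$, subtraction gives $\nu-\nu'=O(L^{-2})$, and then $\lambda'/\lambda=1+O(1/L)$. But discordance implies

$$\lambda'/\lambda\ge(c_{\nu'}/c_\nu)(1+\epsilon)\tau^{\nu-\nu'}=1+\epsilon+o(1),$$

a contradiction. □

Proof of Theorem 1: choose $\gamma'<\gamma_1<\gamma_2<\gamma$, and put $\tau_i=\sqrt{2\gamma_iL}$. Let $\mu$ be uniform on the product of

$$\{5M/4+jM/(2K):1\le j\le K\}$$

and the translate of this set by $2M$. Use the same noise $Z$, independent of $\mu$, for $\alpha^0(\mu)$ and $\alpha^1(\mu)$. Call the selected thresholds $\hat t^0$ and $\hat t^1$.

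With probability tending to one, $|Z_1|,|Z_2|\le M/4$. The last $N-2$ observations of the two data vectors have $\mathrm EB=k(2+a^2)=O(N^\beta L)$. So with probability tending to one, $B\le N^\beta L^2=M^{\nu_0}/L^7$. Lemma 1, applied conditionally on $Z$ to the shifted grids, gives

$$\mathrm P(\hat t^1\le\tau_1,\ \hat t^0\ge\tau_2)\to0.$$

On $\{\hat t^0<\tau_2\}$, the loss at $\alpha^0(\mu)$ is at least $\#\{n\ge3:|Z_n|>\tau_2+1\}$. This count is binomial with mean $N^{1-\gamma_2-o(1)}$, and exceeds half its mean with probability tending to one. The assumed risk bound and Markov's inequality give $\mathrm P(\hat t^0<\tau_2)\to0$.

It follows that $\mathrm P(\hat t^1>\tau_1)\to1$. Since $\tau_1-a\to\infty$, each coefficient equal to $a$ is estimated by zero with probability $1-o(1)$. The risk averaged over $\mu$ is therefore at least $\{1-o(1)\}ka^2$. □

## B Proof of Theorem 2

**Lower bounds.** The lower bound in (iii) is trivial for $p\ge\nu_0$, so let $p<\nu_0$. We may assume that the cost of adaptation is at most $L^2$. For (i), take $\beta=1$ and $k=N-2$. For (iii), take $k=\lfloor N^\beta/L\rfloor$.

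The vectors $\alpha^0(\mu)$ lie in a ball with $R^p=2(4M)^p=N^{\beta p/\nu_0+o(1)}$, which is in the range considered. By (2), their risks are at most $N^{\beta p/\nu_0+o(1)}$. Theorem 1 thus applies for any $0<\gamma'<\gamma<1-\beta p/\nu_0$.

The vectors $\alpha^1(\mu)$ lie in a ball with $R^p\sim ka^p$, also in the range. In (i), the minimax risk is at most $N$, so the cost is at least $\{2\gamma'-o(1)\}L$. In (iii), (3) shows that it is at least $\{\gamma'/(1-\beta)\}^{1-p/2}-o(1)$. Let $\gamma'$ increase to $1-\beta p/\nu_0$.

**Two bounds for the construction.** Take $\nu=\nu_0$ and (6), and put $W=\sup_{t\ge0}\{V_\epsilon(t)-H(t)\}_+$. By monotonicity,

$$W\le\sum_{j\ge0}\{V_\epsilon(j)-H(j+1)\}_+.$$

The mean and variance of $V_\epsilon(j)$ are $O\{N(1+j)^3e^{-(1-\epsilon)^2j^2/2}\}$. Since $(1-\epsilon)^2>1-2\epsilon$, we can choose $A$ so that the mean is at most $H(j+1)/2$ for all $j$. The inequality $(x-v)_+\le x^2/(4v)$ then gives

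$$\mathrm EW\le\sum_{j\ge0}\frac{\operatorname{Var}V_\epsilon(j)}{2H(j+1)}=O(1).$$

Also, if $\|\alpha\|_p\le R$, the first term in Property 1(a) satisfies

$$\mathrm E\big\|\,|\alpha|\wedge(t_0+|Z|)\big\|^2\le\min\{N(t_0+1)^2,\ R^p(t_0+1)^{2-p}\}. \tag{10}$$

Note that $h$ takes every value in $[1,N]$ on $[1,t_1]$, and that $t_1^2\asymp L$.

**Part (ii).** Take $q=1$ and $\epsilon=1/4$, and let $t_0\in[1,t_1]$. If $\hat t\le t_0$, Property 1(b,c) gives

$$2H(\hat t)\le h(t_0)+V(\hat t)+Q(t_0),\qquad V(\hat t)\le H(\hat t)+W+16Q(t_0).$$

Therefore $V(\hat t)\lesssim h(t_0)+Q(t_0)+W$. The same holds when $\hat t>t_0$, because $V$ is nonincreasing. Property 1(a) now gives

$$\rho(\hat\alpha,\alpha)\lesssim Q(t_0)+h(t_0).$$

The choice $t_0=t_1$ yields $O(R^2)$. If $R^p\le N$, the choice $h(t_0)=R^p$ and (7) yield the middle term of (2). Finally, Property 1(a) with $t_0=1$ and $V\le\|Z\|^2$ yields $O(N)$.

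**Upper bounds in (i) and (iii).** Take $q=\nu/p$ if $p<\nu$, and $q=1+\epsilon$ otherwise. On $[1,t_1]$ we have $H\le h/2$. Property 1(b,c) at $t_0=t_1$ therefore gives $h(\hat t)\lesssim1+W+Q(t_1)$, and so $H(\hat t)\lesssim1+W+Q(t_1)^{1/q}$. Since $\hat t\ge1$, the first inequality in Property 1(c) gives

$$\mathrm EV(\hat t)\lesssim1+Q(t_1)^{1/q}+R^p=o(R^pL^{1-p/2}), \tag{11}$$

uniformly in $R\ge1$. Indeed, by (7), $Q(t_1)^{1/q}$ is $O(R^pL^{p/\nu-p/2})$ if $p<\nu$, and $O\{(R^pL^{1-p/2})^{1/q}\}$ otherwise.

For (iii), write $R^p=N^b$ with $b\le\beta$, and choose $h(t_0)=R^p$. Then $t_0^2\sim2(1-b/q)L/(1-2\epsilon)$. By Property 1(a), (3), (10) and (11), the ratio to the minimax risk is at most

$$\left\{\frac{1-b/q}{(1-2\epsilon)(1-b)}\right\}^{1-p/2}+o(1).$$

This is largest at $b=\beta$. Let $\epsilon\to0$ after $N\to\infty$.

For (i), the choice $t_0=t_1$ gives risk $O(R^pL^{1-p/2})$. By (2), the ratio is $O(L^{1-p/4})$ when $1\le R^p\le NL^{p/4}$.

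For larger $R$, the ball contains the cube $[-L^{1/4},L^{1/4}]^N$. Its minimax risk is then $\{1-o(1)\}N$, by the van Trees inequality with a product prior. Choose $h(t_0)=N$ and use $V\le\|Z\|^2$. Property 1(a) and (10) bound the risk by

$$N(t_0+4)^2\sim\frac{2(1-p/\nu)}{1-2\epsilon}\,NL.$$

Again let $\epsilon\to0$. □

## C Analysis of the information criterion

Put

$$x=t/\varphi_N,\qquad\omega=(2-\nu)/\nu,\qquad\lambda_N=c_\nu\varphi_N^{2-\nu},\qquad D(x)=x-1-\log x.$$

The criterion $\mathrm{SL}_\nu\mathrm{IC}$ is the joint criterion (5), over $0<t<\infty$, with

$$h=-\frac N\nu\log\lambda+N\log\Gamma(1+1/\nu)-\log\pi_{\lambda|\nu}(\lambda)-\log\pi_\nu(\nu).$$

With Sardy's calibration, $\pi_{\lambda|\nu}$ is the derivative in $\lambda$ of $\exp\{-\exp(\varphi_Nd_N-N\omega x)\}$, where $d_N=\varphi_N-\log(\pi L)/(2\varphi_N)$. Up to a constant independent of $\theta$,

$$h=\zeta_N(\nu)+N\omega D(x)+(1-\nu)\log x+e^{\varphi_Nd_N-N\omega x}, \tag{12}$$

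where

$$\zeta_N(\nu)=N\{\log\Gamma(1+1/\nu)+\omega-\nu^{-1}\log\lambda_N\}+\log\{\nu\lambda_N/\pi_\nu(\nu)\}.$$

For large $N$, the exponential in (12) is at most one when $t\ge1$. Hence

$$\begin{aligned}h-\zeta_N(\nu)&\ge(N\omega-1)D(x)-1&&(t>0),\\ h-\zeta_N(\nu)&\le N\omega D(x)+1&&(1\le t\le\varphi_N).\end{aligned} \tag{13}$$

Since $e_\theta$ increases with $t$, comparison with $x=1$ shows that $\hat t\le2\varphi_N$ for large $N$, in both versions. By (12), $\hat t$ is also bounded, uniformly in the data, for each fixed $N\ge2$.

Let $U=\sum_n\min(\alpha_n^2,L)$ and $\Omega=\{\sum_nZ_n^4\le4N\}$. A fourth-moment bound gives $\mathrm P(\Omega^c)=O(N^{-2})$, so $\mathrm E(\|Z\|^21_{\Omega^c})=O(1)$. On $\Omega$ we have $\|Z\|^2\le2N$. If $\hat t\ge\tau$ on $\Omega$ for a nonrandom $\tau\in[0,\varphi_N]$, Property 1(a,c) gives, for any fixed $\epsilon\in(0,1/4]$,

$$\rho(\hat\alpha,\alpha)\lesssim1+U+Ne^{-(1-2\epsilon)\tau^2/2}. \tag{14}$$

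In particular, the risk is always $O(U+N)$. It is $O(U+N^{4\epsilon})$ if $\hat x\ge1-\epsilon$ on $\Omega$.

**Fixed exponent.** For $1\le t_0\le\varphi_N$ and $\hat t\le t_0$, Property 1(b) and (13) give

$$D(\hat x)\le D(t_0/\varphi_N)+\frac{\min\{\|Y\|^2/2,\ V(\hat t)+Q(t_0)\}}{N\omega-1}+o(1). \tag{15}$$

We claim that for every $\epsilon>0$ there is $\delta\in(0,1)$ such that, for large $N$,

$$Q(\varphi_N)\le\delta N\quad\Longrightarrow\quad\hat x\ge1-\epsilon\ \text{ on }\Omega. \tag{16}$$

On $\Omega$ we have $V_{1/2}(t)\le N\min(2,16/t^2)$. If $\hat x\le1$, Property 1(c) and (15) at $t_0=\varphi_N$ give

$$D(\hat x)\le\min(2,16/\hat t^{\,2})+5\delta+o(1).$$

This first bounds $\hat x$ away from zero. It then gives $D(\hat x)\le5\delta+o(1)$, which proves (16).

Since $U\le Q(\varphi_N)$, and $N\lesssim Q(\varphi_N)$ when the premise of (16) fails, (14) yields for all $\alpha$

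$$\rho(\hat\alpha,\alpha)\lesssim Q(\varphi_N)+N^{4\epsilon}. \tag{17}$$

Proof of Theorem 3(i): by (13),

$$2\{h(1)-h(\hat t)\}\le2N\omega D(1/\varphi_N)+4\sim\omega N\log L.$$

Property 1(a) with $t_0=1$ gives the upper bound, since its other two terms have second moments $O(N)$.

For the lower bound, let every coefficient equal $\sqrt{(1-2\epsilon)\omega\log L}$. With probability tending to one, $\|Y\|^2\le(1-\epsilon)\omega N\log L$. Then (15) at $t_0=\varphi_N$ implies $\hat t\gtrsim L^{\epsilon/2}$. Each coefficient is thus estimated by zero with probability tending to one, and the risk is at least $\{1-2\epsilon-o(1)\}\omega N\log L$. □

**Selected exponent.** Put $v=e^2/(\nu L)$. Stirling's formula and the boundedness of $\nu^{-1}\log(2c_\nu)$ give, uniformly in $\nu\in(0,1]$,

$$\frac{\zeta_N(\nu)}N=\frac{1-\log(\nu L)}\nu+O\{\log(L/\nu)\}=L\{e^{-2}(v\log v-v)+o(1)(1+v)\}.$$

Suppose that $\|\alpha\|_\infty\le N^C$ for a fixed $C$, and compare $\hat\theta$ with $\theta_*=(\varphi_N,e^2/L)$. At this exponent, $|\alpha_n|^\nu\le e^{Ce^2}$. The bound in the proof of Property 1(b) therefore gives $\sum_ne_{\theta_*}(Y_n)\le\|Z\|^2+O(U)$. By (13), on $\Omega$,

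$$\hat v\log\hat v-\hat v+1+\tfrac12\hat vD(\hat x)\le O\{U/(NL)\}+o(1)(1+\hat v).$$

The function $v\log v-v+1$ is nonnegative, grows faster than linearly, and vanishes only at one. Consequently, for every $\epsilon>0$ there is $\delta\in(0,1)$ such that, for large $N$,

$$U\le\delta NL\quad\Longrightarrow\quad|\hat v-1|\le\epsilon\ \text{ and }\ |\hat x-1|\le\epsilon\ \text{ on }\Omega. \tag{18}$$

When $U>\delta NL$ we have $N\lesssim U$. So (14) gives

$$\rho(\hat\alpha,\alpha)\lesssim U+N^{4\epsilon}\qquad\text{whenever }\|\alpha\|_\infty\le N^C. \tag{19}$$

Proof of Theorem 3(ii): the two limits follow from (18), and the upper bound follows from $\hat t\le2\varphi_N$. For the lower bound, take $\epsilon=1/4$ in (18). Let $\lfloor\delta N\rfloor$ coefficients equal $\varphi_N/4$, and let the others be zero. Each nonzero coefficient is estimated by zero with probability tending to one, so the risk is at least of order $NL$. □

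## D Rates over Besov balls

We bound the total risk $N\rho_p^s$, applying the previous results with the level size $m=2^j$ as the dimension. Here $L=\log N$ keeps its meaning, and $\log m\le L$. Put

$$m_0=N^{1/(2s+1)},\qquad m_1=(N/L)^{1/(2s+1)}.$$

The radius $R_m$ at a level of size $m$ satisfies

$$R_m^p=m(m_0/m)^{p(s+1/2)}.$$

It decreases geometrically in $j$, because $p(s+1/2)>1$. The quantity $U$ of Appendix C is at most $\min(mL,R_m^pL^{1-p/2})$ at that level, so its sum over levels is $O(m_1L)$.

We fix $\epsilon$ small enough that the terms $m^{4\epsilon}$ sum to $o(m_0)$. Levels of bounded size contribute $O(1)$. By "the level at $z$" we mean the largest level with $m\le z$. Each lower bound uses a single nonzero level, at which $\log m\asymp L$.

Proof of Theorem 4: for (i), use the estimator of Theorem 2(ii) at each level, and sum (2) with radius $\max(R_m,1)$. The total is $O(m_0+L^2)=O(m_0)$. Applying (2) to the level at $m_0$ shows that this order is minimax.

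For (ii), apply Theorem 1 to the level at $m_1$, with $\beta=1$ and $k=m-2$. Choose $0<\gamma'<\gamma<1/4$ with $(1-\gamma)/(2s+1)>1/(2\tilde s+1)$. Since $R_m^p\ge mL^{p/2}$ and $M^p=o(m)$, the vectors $\alpha^1(\mu)$ belong to $\mathcal B_p^s$.

The radius of $\mathcal B_p^{\tilde s}$ at this level is at least $m^{1/p-(\tilde s-s)}$, which is of larger order than $M=m^{1/\nu_0+o(1)}$. So the vectors $\alpha^0(\mu)$ belong to $\mathcal B_p^{\tilde s}$. Theorem 1 gives $N\rho_p^{\tilde s}>m^{1-\gamma}$ or $N\rho_p^s\gtrsim m_1L$, as required. □

Proof of Theorem 5: we treat the four cases in turn.

*Selected $\nu$.* Levels with $m\le m_1$ have risk $O(mL)$. At higher levels, $\|\alpha_j\|_\infty\le\sqrt N\le m^C$ for a fixed $C$, so (19) applies. The total is $O(m_1L)$. At the level at $m_1$, the example in the proof of Theorem 3(ii) belongs to the ball and has risk of order $m_1L$.

*Fixed $\nu\le p<2$.* Put

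$$m_2=m_0L^{(2-p)/\{p(2s+1)\}},\qquad\xi=R_m^pL^{1-p/2}/m=(m_2/m)^{p(s+1/2)}.$$

For $m>m_2$, (7) and (17) give risk $O(m\xi+m^{4\epsilon})$. For $m\le m_2$, use Property 1(a) with $t_0=\max(1,\varphi_m\xi^{-1/(2-p)})$. By (10), (13) and $V\le\|Z\|^2$, the risk is $O\{m(1+\log\xi)\}$. Both sums are $O(m_2)$.

At the level at $m_2$, let $\lfloor\delta m/L\rfloor$ coefficients equal $\varphi_m/4$, and let the others be zero. This vector belongs to the ball and satisfies the premise of (16). Each nonzero coefficient is estimated by zero with probability tending to one, so the risk is at least of order $m_2$.

*Fixed $\nu$ and $p=2$.* By Theorem 3(i) and (17), the risk at each level is $O\{\min(m\log L,R_m^2+m^{4\epsilon})\}$. These bounds sum to $O\{m_0(\log L)^{2s/(2s+1)}\}$. The constant vector in the proof of Theorem 3(i), placed at the level at $\{N/(\omega\log L)\}^{1/(2s+1)}$, belongs to the ball and attains this order.

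*Fixed $\nu>p$.* Put

$$m_3=N^{1/(2s_\nu+1)},\qquad r=(m/m_3)^{\nu(s_\nu+1/2)},$$

so that $R_m^\nu=m/r$. Since $1/2<s_\nu<s$, we have $m_1L=o(m_3)$ and $m_3=o(N)$. The terms $U$ are therefore negligible. Levels with $m\le m_3$ have risk $O(U+m)$ and contribute $O(m_3)$.

If $r\ge\varphi_m^{2-\nu}/\delta$, then (7), (16) and (14) give risk $O(U+m^{4\epsilon})$.

If $1<r<\varphi_m^{2-\nu}/\delta$, take $t_0=\min(r^{1/(2-\nu)},\varphi_m)$. Then $t_0\ge\max(1,\delta\sqrt r)$ and $Q(t_0)\le m$. On $\Omega$, if $\hat t\le t_0$, (15) gives $D(\hat x)\le D(t_0/\varphi_m)+4$. Hence $\hat t\ge e^{-5}t_0$ on $\Omega$. By (14), the risk is $O(1+U+me^{-cr})$ for some $c>0$. These bounds sum to $O(m_3)$.

For the lower bound, take the level at $m_3$, with first coefficient $m^{1/\nu}$ and the others zero. Since $\hat t\le2\varphi_m$, we have $|\hat\alpha_1|^\nu\ge m/2$ with probability tending to one. On that event, if $\hat t>1$, comparison with threshold one and (13) give

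$$\frac m4(\hat t-1)\le c_\nu(\hat t^{\,2-\nu}-1)|\hat\alpha_1|^\nu\le h(1)-h(\hat t)\le m\omega\log\hat t+O(L).$$

Thus $\hat t$ is at most a constant $C'$. The loss is then at least $\sum_{n=2}^m(|Z_n|-C')_+^2$, which is of order $m$ with probability tending to one. The total risk is therefore of order $m_3$. □
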